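# Removing the Variance from the Leading Term in Stochastic Non-Convex Optimization on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

R-SPIDER finds an $\epsilon$-stationary point on a Riemannian manifold at a leading cost of $\frac{L\Delta}{\epsilon^2}\min\{\sqrt n,\frac{\sigma}{\epsilon}\}$ stochastic gradients. This rate is regarded as optimal because of Euclidean lower bounds. We show that it is not optimal on the sphere. Under the same assumptions, an anchored variant has leading cost $\frac{L\Delta}{\epsilon^2}\min\{\sqrt n,\frac{\sigma}{\epsilon},\frac{LD}{\epsilon}\}$, where $D$ bounds the diameter of the manifold or the radius of the initial sublevel set. The constants are universal, and on the $d$-dimensional sphere the leading term improves by as much as a factor $\sqrt d$. We prove a matching lower bound for all randomized algorithms on high-dimensional spheres. We also show that on every irreducible symmetric space of non-compact type, smoothness alone forces $\sigma=O(L\log d/\sqrt\kappa)$, where $-(d-1)\kappa$ is the Ricci curvature. The logarithm in this variance bound is sharp. Hence the online rate $\epsilon^{-3}$ holds without a uniform variance assumption on these spaces and on all compact manifolds, whereas a Euclidean factor forces $\epsilon^{-4}$.

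## 1 Introduction

Let $\mathcal M$ be a Riemannian manifold of dimension $d$. We study the non-convex problem

$$
\min_{x\in\mathcal M} f(x):=\mathbb E_i[f_i(x)].\tag{1}
$$

In the *finite-sum* setting $i$ is uniform on $\{1,\dots,n\}$. In the *online* setting $i$ is drawn from an unknown distribution, and we put $n=\infty$. The goal is a point $\tilde x$ with $\mathbb E\|\nabla f(\tilde x)\|\le\epsilon$. Typical domains are spheres, Grassmann and Stiefel manifolds, hyperbolic spaces and spaces of positive definite matrices.

Zhou, Yuan and Feng [1], and concurrently Zhang, Zhang and Sra [2], carried the recursive estimator of SARAH and SPIDER [3, 4] to manifolds. After its first large batch, their R-SPIDER method uses $O\big(\frac{L\Delta}{\epsilon^2}\min\{\sqrt n,\frac\sigma\epsilon\}\big)$ calls to an incremental first-order oracle (IFO). Here $L$ is the mean-square smoothness constant, $\Delta$ is the initial gap and $\sigma^2$ bounds the gradient variance at every point. Later Riemannian methods added adaptive batches [5], loopless updates [6] and proximal steps [7] at the same order of complexity.

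In Euclidean space this order cannot be improved, either for finite sums [4, 8, 9] or online [10]. Bounded variance is also essential there: if the variance may grow quadratically with the distance from the starting point, the online complexity becomes $\epsilon^{-4}$ [11]. These lower bounds do not transfer directly to a given curved manifold. For example, the hard chain of [10] extends to distance about $\sqrt{\Delta\sigma/(L\epsilon)}$, which exceeds any fixed diameter as $\epsilon\to0$. On bounded domains faster methods are known for exact oracles [12, 13], but their advantage disappears as the dimension grows.

In this paper we show that geometry can take the place of the variance bound, with at most logarithmic dependence on the dimension. Table 1 compares the results.

**Table 1.** Leading IFO term, in units of $L\Delta/\epsilon^2$, for small $\epsilon$. Every method also pays for one initial batch, of size $\min\{n,\sigma^2/\epsilon^2\}$ or less.

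| | Manifold | Uniform variance bound | Leading term |
|---|---|---|---|
| R-SPIDER [1, 2], R-PAGE [6] | any | needed online | $\min\{\sqrt n,\ \sigma/\epsilon\}$ |
| Theorem 1 | any, with radius $D\le\infty$ | optional if $D<\infty$ | $\min\{\sqrt n,\ \sigma/\epsilon,\ LD/\epsilon\}$ |
| Corollary 3 | $\mathrm{Ric}\ge(d-1)\kappa>0$ | not assumed | $\min\{\sqrt n,\ L/(\sqrt\kappa\,\epsilon)\}$ |
| Corollary 3 | irreducible symmetric, $\mathrm{Ric}=-(d-1)\kappa<0$ | not assumed | $\min\{\sqrt n,\ L\log d/(\sqrt\kappa\,\epsilon)\}$ |
| Theorem 4 (lower bound) | space forms, large $d$ | satisfied | $\min\{\sqrt n,\ \sigma/\epsilon,\ LD/\epsilon\}$ |

Theorem 1 is never worse than the bound of [1], and it can be polynomially better. On the unit sphere take $f_i(x)=h(x)+\langle a_i,x\rangle$, where $\|\mathrm{Hess}\,h\|\le1$ and $a_i$ is centered with identity covariance. Then $L$, $\Delta$ and $D$ are $O(1)$, while $\sigma^2=d$. The online bound falls from $d\epsilon^{-2}+\sqrt d\,\epsilon^{-3}$ to $d\epsilon^{-2}+\epsilon^{-3}$. For $d=1/\epsilon$ this is a drop from $\epsilon^{-7/2}$ to $\epsilon^{-3}$, and the same drop occurs for a finite sum with $n=\epsilon^{-3}$.

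Symmetric spaces of non-compact type have infinite diameter. There we prove that the variance assumption of [1] follows from its smoothness assumption (Theorem 2). Negative curvature is known to obstruct acceleration in geodesically convex optimization [14, 15]; for gradient noise it helps. Among simply connected homogeneous manifolds, we determine exactly where the variance assumption can be dropped (Theorem 3).

Finally, Theorem 4 gives a hard instance that fits in a bounded ball. Together with Theorem 1, it determines the minimax complexity on high-dimensional spheres up to universal constants.

## 2 Preliminaries

Throughout, $\mathcal M$ is complete and connected. We write $\mathrm{Exp}$ for the exponential map, $\mathrm d$ for the distance and $P_x^y$ for parallel transport along a specified curve from $x$ to $y$. Each $f_i$ is $C^2$, and $\nabla f=\mathbb E_i\nabla f_i$. For a quantity depending on $i$ we put $\|X_i\|_{\rm rms}=(\mathbb E_i\|X_i\|^2)^{1/2}$. The letters $c$ and $C$, and the constants in $O$, $\Omega$ and $\Theta$, are positive and universal.

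We are given a point $x_0$ and finite bounds

$$
\Delta\ge f(x_0)-\inf f,\qquad \sigma_0\ge\|\nabla f_i(x_0)-\nabla f(x_0)\|_{\rm rms},
$$

and we assume $\epsilon^2\le L\Delta$. The next two assumptions are those of [1].

**Assumption 1 (Mean-square smoothness).** Along minimizing geodesics, $\|\nabla f_i(y)-P_x^y\nabla f_i(x)\|_{\rm rms}\le L\,\mathrm d(x,y)$.

**Assumption 2 (Bounded variance).** For all $x$, $\|\nabla f_i(x)-\nabla f(x)\|_{\rm rms}\le\sigma$.

We allow $\sigma=\infty$, which means that Assumption 2 is not made, and we take $\sigma_0\le\sigma$.

By Fatou's lemma, Assumption 1 implies $\|\mathrm{Hess}f_i(x)u\|_{\rm rms}\le L\|u\|$. Integrating this with Minkowski's inequality gives, along any piecewise smooth curve of length $\ell$,

$$
\|\nabla f_i(y)-P_x^y\nabla f_i(x)\|_{\rm rms}\le L\ell.\tag{2}
$$

The Hessian condition is therefore equivalent to Assumption 1. A second integration gives

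$$
\|f_i(\mathrm{Exp}_xv)-f_i(x)-\langle\nabla f_i(x),v\rangle\|_{\rm rms}\le\tfrac L2\|v\|^2.\tag{3}
$$

**Definition 1 (Radius).** A number $D\in(0,\infty]$ is a radius of the problem if $f(x)\le f(x_0)$ implies $\mathrm d(x,x_0)\le D$.

The diameter of $\mathcal M$ is always a radius, so this definition adds no hypothesis.

**Definition 2 (IFO complexity).** An IFO call at $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. For finite sums the algorithm chooses $i$. Online, $i$ is a fresh sample or one drawn earlier. The complexity is the worst-case number of calls.

## 3 Anchored Riemannian SPIDER Algorithm

### 3.1 Algorithm

R-SPIDER periodically discards its estimate and computes a new one from about $\min\{n,\sigma^2/\epsilon^2\}$ samples. Algorithm 1 pays for such a batch only once, at $x_0$, and keeps the result $a$ as an anchor. A later refresh estimates only the difference between the gradients at $x_k$ and $x_0$. It compares them along a minimizing geodesic, so by (2) its noise is at most $LD$, however long the trajectory has been.

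The anchor is a control variate in the sense of SVRG [16], and the three-level estimator is of the nested type introduced in [17]. Here the outermost reference point never moves. The constant step size and its analysis follow SpiderBoost [18] and PAGE [8].

Set $\omega=\min\{2\sigma,LD\}$ and

$$
m_0=\min\Big\{n,\Big\lfloor\frac{4\sigma_0^2}{\epsilon^2}\Big\rfloor+1\Big\},\quad
m=\min\Big\{n,\Big\lfloor\frac{4\omega^2}{\epsilon^2}\Big\rfloor+1\Big\},\quad
p=\lceil\sqrt m\,\rceil,\quad K=\Big\lceil\frac{8L\Delta}{\epsilon^2}\Big\rceil .
$$

We write $\nabla f_{\mathcal S}$ for the average gradient over a batch $\mathcal S$. A batch of size $n$ is the full index set. Every other batch consists of fresh independent samples.

> **Algorithm 1: Anchored R-SPIDER**
>
> 1. Compute $a=\nabla f_{\mathcal S_0}(x_0)$ with $|\mathcal S_0|=m_0$, and set $v_0=a$.
> 2. For $k=0,\dots,K-1$:
>    - If $k>0$ and $p\mid k$: first replace $x_k$ by $x_0$ if $\mathrm d(x_k,x_0)>D$. Then draw $\mathcal S_1$ of size $m$ and, transporting along a minimizing geodesic, set
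>    $$v_k=\nabla f_{\mathcal S_1}(x_k)-P_{x_0}^{x_k}\big(\nabla f_{\mathcal S_1}(x_0)-a\big).$$
>    - If $p\nmid k$: draw $\mathcal S_2$ of size $p$ and, transporting along the last step, set
>    $$v_k=\nabla f_{\mathcal S_2}(x_k)-P_{x_{k-1}}^{x_k}\big(\nabla f_{\mathcal S_2}(x_{k-1})-v_{k-1}\big).$$
>    - Set $x_{k+1}=\mathrm{Exp}_{x_k}(-v_k/(2L))$.
> 3. Return $\tilde x$, drawn uniformly from $x_0,\dots,x_{K-1}$.

### 3.2 Computational complexity analysis

We first bound the error $e_k=v_k-\nabla f(x_k)$.

**Lemma 1 (Accumulated estimation error).** Suppose that Assumptions 1 and 2 hold, that $D$ is a radius, and that at least one of $n,\sigma,D$ is finite. Then

$$
\sum_{k<K}\mathbb E\|e_k\|^2\le\frac{K\epsilon^2}{2}+\frac14\sum_{k<K}\mathbb E\|v_k\|^2 .
$$

*Proof.* The error of the anchor is transported isometrically, so it does not grow between refreshes. See Appendix A. ∎

**Theorem 1.** Under the conditions of Lemma 1, Algorithm 1 returns $\tilde x$ with $\mathbb E\|\nabla f(\tilde x)\|^2\le\epsilon^2$. Its IFO complexity is

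$$
O\Big(\min\Big\{n,\frac{\sigma_0^2}{\epsilon^2}\Big\}+\frac{L\Delta}{\epsilon^2}\,\Lambda\Big),
\qquad
\Lambda:=\min\Big\{\sqrt n,\ 1+\frac\sigma\epsilon,\ 1+\frac{LD}\epsilon\Big\}.\tag{4}
$$

*Proof.* Combine Lemma 1 with (3). See Appendix A. ∎

Taking $D=\infty$ recovers the bound of [1], with the cost of the first batch made explicit. Taking $\sigma=\infty$ gives the next two corollaries.

**Finite-sum setting.** The factor $\sqrt n$ stops growing at $n=(LD/\epsilon)^2$.

**Corollary 1.** Under Assumption 1, with a finite radius $D\ge\epsilon/L$, the IFO complexity is
$O\big(n+\min\big\{\frac{\sqrt nL\Delta}{\epsilon^2},\frac{L^2D\Delta}{\epsilon^3}\big\}\big)$.

For $L,\Delta,D$ of order one, the cost is therefore $O(n)$ once $n\ge\epsilon^{-3}$. The earlier bound requires $n\ge\epsilon^{-4}$ for this.

**Online setting.** The variance enters only additively, and only through its value at $x_0$.

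**Corollary 2.** Under Assumption 1, with a finite radius $D\ge\epsilon/L$, the IFO complexity is
$O\big(\frac{\sigma_0^2}{\epsilon^2}+\frac{L^2D\Delta}{\epsilon^3}\big)$.

On the Grassmann manifold of $r$-planes, for instance, $D=\frac\pi2\sqrt r$ is a radius in every ambient dimension.

### 3.3 On curved manifolds of infinite diameter

We now turn to spaces on which no finite radius need be available.

**Theorem 2.** Let $\mathcal M$ be an irreducible symmetric space of non-compact type with $\mathrm{Ric}=-(d-1)\kappa$. Then Assumption 1 implies

$$
\|\nabla f_i(x)\|_{\rm rms}\le\frac{CL\log d}{\sqrt\kappa}\qquad\text{for every }x\in\mathcal M .
$$

On real hyperbolic space of any sufficiently large dimension, some losses satisfying Assumption 1 have gradient variance at least $cL^2\log^2d/\kappa$ at a point.

*Proof.* We average the gradient over a Gaussian cloud of geodesics and integrate by parts. The exponential growth of Jacobi fields makes the resulting term negligible. See Appendix B.1. ∎

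The theorem covers real and complex hyperbolic spaces. It also covers $r\times r$ positive definite matrices of determinant one with the affine-invariant metric, for which $\kappa=\Theta(1/r)$. The sign of the curvature matters, since the example in Section 1 has $\sigma/L=\Theta(\sqrt d)$ on the unit sphere. Positive curvature is handled by anchoring instead.

**Corollary 3.** Let $d\ge2$ and $\kappa>0$. Put $\varrho=\kappa^{-1/2}$ if $\mathrm{Ric}\ge(d-1)\kappa$, and $\varrho=\kappa^{-1/2}\log d$ if $\mathcal M$ is as in Theorem 2. Under Assumption 1, the IFO complexity is

$$
O\Big(\min\Big\{n,\frac{\sigma_0^2}{\epsilon^2}\Big\}+\frac{L\Delta}{\epsilon^2}\min\Big\{\sqrt n,\ 1+\frac{L\varrho}{\epsilon}\Big\}\Big).
$$

*Proof.* Apply Theorem 1. In the first case take $D=\pi/\sqrt\kappa$, by the Bonnet–Myers theorem. In the second take $\sigma$ from Theorem 2. ∎

If constants may depend on the manifold, there is an exact criterion.

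**Theorem 3.** Let $\mathcal M$ be simply connected and homogeneous, and consider the online problem under Assumption 1.

1. If $\mathcal M$ has no Euclidean de Rham factor, then Assumption 2 holds with $\sigma=C_{\mathcal M}L$, where $C_{\mathcal M}$ depends only on $\mathcal M$. Hence the rate $\epsilon^{-3}$ is attained.
2. Otherwise, for $128\epsilon^2\le L\Delta$, every algorithm needs $\Omega(L^2\Delta^2/\epsilon^4)$ calls, even when $\sigma_0=0$.

*Proof.* Part 1 applies (2) to closed loops. Part 2 is a one-dimensional version of the obstruction found in [11]. See Appendix B.2. ∎

### 3.4 Lower bounds

**Theorem 4.** Let $D<\infty$ and $C\epsilon D\le\Delta\le LD^2$, and put $E=L\Delta/\epsilon^2$. Let $\mathcal M$ be the simply connected space of constant curvature $D^{-2}$, $0$ or $-D^{-2}$, of any dimension $d\ge CE^2\log E$. Let $1\le n\le\infty$ and $0\le\sigma\le\infty$. Consider randomized algorithms that guarantee $\mathbb E\|\nabla f(\tilde x)\|\le\epsilon$ under Assumptions 1 and 2 when the initial gap is at most $\Delta$.

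1. Every such algorithm needs $\Omega(\Lambda L\Delta/\epsilon^2)$ calls, even if $D$ is promised to be a radius.
2. On the sphere it also needs $\Omega(\min\{n,\sigma^2/\epsilon^2,d\})$ calls.

*Proof.* We build a hidden chain in which only a moving window of coordinates is active. The position of the window is encoded along a long spiral inside a bounded ball. See Appendix C. ∎

The condition $\Delta\le LD^2$ is natural, because (3) at a minimizer shows that a problem of radius $D$ has gap at most $LD^2/2$. In the stated range, and when $n$ or $\sigma$ is finite, Theorems 1 and 4 show that the minimax complexity on spheres of radius $D$ and sufficiently large dimension is

$$
\Theta\Big(\min\Big\{n,\frac{\sigma^2}{\epsilon^2}\Big\}+\frac{L\Delta}{\epsilon^2}\min\Big\{\sqrt n,\ 1+\frac\sigma\epsilon,\ \frac{LD}\epsilon\Big\}\Big).
$$

## 4 Conclusions

In the leading term of the R-SPIDER bound, $\sigma$ can be replaced by $\min\{\sigma,LD\}$, and on high-dimensional spheres the resulting bound is optimal. On irreducible symmetric spaces of non-compact type, the variance assumption follows from smoothness.

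Some questions remain open. On hyperbolic space the leading terms of Corollary 3 and Theorem 4 can differ by a factor $\log d$, and the lower bound is proved only for $\Delta\le L/\kappa$. We also prove no lower bound on symmetric spaces of higher rank, such as general Grassmann manifolds.

---

# Supplementary Material

Appendix A analyzes the algorithm, Appendix B proves the results on curvature and variance, and Appendix C proves Theorem 4.

## A Proofs of the Results in Section 3.2

### A.1 Proof of Lemma 1

The choice of $m_0$ gives $\mathbb E\|e_0\|^2\le\epsilon^2/4$.

Let $k>0$ be a multiple of $p$, and condition on the past. Then $e_k=P_{x_0}^{x_k}e_0+\xi_k$, where $\xi_k$ is the centered batch average of $\nabla f_i(x_k)-P_{x_0}^{x_k}\nabla f_i(x_0)$. One such difference has variance at most $4\sigma^2$ by Assumption 2. It also has variance at most $L^2D^2$, by (2) and $\mathrm d(x_k,x_0)\le D$. So either $m=n$ and $\xi_k=0$, or $\mathbb E\|\xi_k\|^2\le\omega^2/m\le\epsilon^2/4$. Since $\xi_k$ is conditionally centered, $\mathbb E\|e_k\|^2\le\epsilon^2/2$.

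If $p\nmid k$, the same decomposition applies along the last step, whose length is $\|v_{k-1}\|/(2L)$. It gives

$$
\mathbb E\|e_k\|^2\le\mathbb E\|e_{k-1}\|^2+\frac1{4p}\mathbb E\|v_{k-1}\|^2 .
$$

Unroll this to the last multiple of $p$ and sum over $k$. Each $\mathbb E\|v_j\|^2$ occurs at most $p$ times, which proves the lemma. ∎

### A.2 Proof of Theorem 1

By (3) and the identity $2\langle\nabla f(x_k),v_k\rangle=\|\nabla f(x_k)\|^2+\|v_k\|^2-\|e_k\|^2$,

$$
f(x_{k+1})\le f(x_k)-\frac1{4L}\Big(\|\nabla f(x_k)\|^2+\frac12\|v_k\|^2-\|e_k\|^2\Big).
$$

By Definition 1, replacing a point at distance more than $D$ by $x_0$ lowers $f$. The inequality therefore remains true after a replacement. Summing and applying Lemma 1,

$$
\mathbb E\|\nabla f(\tilde x)\|^2\le\frac{4L\Delta}K+\frac{\epsilon^2}2\le\epsilon^2 .
$$

The number of calls is at most $m_0+2mK/p+2pK\le m_0+4pK$. Since $p=O(\Lambda)$ and $K=O(L\Delta/\epsilon^2)$, this is (4). ∎

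## B Proofs of the Results in Section 3.3

### B.1 Proof of Theorem 2

Fix $x$ and put $G=\|\nabla f_i(x)\|_{\rm rms}$. This is finite by (2) and $\sigma_0<\infty$.

We use the following standard facts on symmetric spaces [19]. Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition at $x$, with $\mathfrak p=T_x\mathcal M$. The isotropy group acts irreducibly on $\mathfrak p$, and the metric is a multiple of the Killing form. The claim is invariant under rescaling the metric, so we take the multiple to be one. Give $\mathfrak k$ the negative of the Killing form as inner product. Then:

- For $v\in\mathfrak p$, the map $\mathrm{ad}_v$ is symmetric, exchanges $\mathfrak k$ and $\mathfrak p$, and has $\|\mathrm{ad}_v\|_{\rm F}=\|v\|$. For $v\in\mathfrak k$ it is skew.
- The operator $B_v=\mathrm{ad}_v^2|_{\mathfrak p}\succeq0$ satisfies $-\mathrm{Ric}(v,v)=\mathrm{tr}B_v=\|v\|^2/2$.
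- The differential of $\mathrm{Exp}_x$ at $v$ is $P_v\,j(B_v)$. Here $P_v$ is transport along the geodesic and $j(b)=\sinh\sqrt b/\sqrt b$.

Thus $\kappa^{-1}=2(d-1)$, and it suffices to prove $G\le CL\sqrt d\log d$.

**Step 1: a constant fraction of directions expand.** Let $e_1,\dots,e_d$ be an orthonormal basis of $\mathfrak p$. Put $A_a=\mathrm{ad}_{e_a}$ and $S=\sum_aA_a^2$, so that $\mathrm{tr}S=d$. The Casimir operator of the adjoint representation is the identity. That is, $S-\sum_b\mathrm{ad}_{k_b}^2=I$ for an orthonormal basis $(k_b)$ of $\mathfrak k$. Hence $0\preceq S\preceq I$.

Let $g$ be a standard Gaussian vector in $\mathfrak p$. Wick's formula and Cauchy–Schwarz give

$$
\mathbb E\,\mathrm{tr}\,\mathrm{ad}_g^4=\sum_{a,b}\big(2\,\mathrm{tr}(A_a^2A_b^2)+\mathrm{tr}(A_aA_bA_aA_b)\big)\le3\,\mathrm{tr}S^2\le3d .
$$

Also $\mathrm{tr}B_g^2=\frac12\mathrm{tr}\,\mathrm{ad}_g^4$. A uniformly chosen eigenvalue $\beta$ of $B_g$ therefore has $\mathbb E\beta=1/2$ and $\mathbb E\beta^2\le3/2$. By the Paley–Zygmund inequality, $\mathbb P(\beta\ge1/4)\ge1/24$.

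Fix $t\ge1$ and put $v=4tg$. Let $w$ equal $0$ on $[0,t^2]$, equal $1$ on $[4t^2,\infty)$, and be affine in between. The symmetric matrix $\mathbb E\,w(B_v)$ commutes with the isotropy group, so it is scalar. Taking its trace gives

$$
\mathbb E\,w(B_v)=\alpha I,\qquad\alpha\ge1/24.\tag{5}
$$

**Step 2: integration by parts.** Let $Z(g)=(w/j)(B_v)$. The scalar function $w/j$ has supremum and Lipschitz constant at most $Cte^{-t}$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Moreover $\|B_v-B_{v'}\|_{\rm F}\le(\|v\|+\|v'\|)\|v-v'\|$. So $Z$ is locally Lipschitz, with $\|\partial_aZ\|_{\rm F}\le Ct^3e^{-t}\|g\|$ almost everywhere. Consequently

$$
Y(g):=Z(g)g-\sum_a(\partial_aZ)(g)\,e_a\qquad\text{satisfies}\qquad\|Y(g)\|\le Cd\,t^3e^{-t}\|g\| .
$$

Put $\phi_i(g)=f_i(\mathrm{Exp}_xv)-f_i(x)$ and $u_i(g)=P_v^{-1}\nabla f_i(\mathrm{Exp}_xv)$. By (2) and (3),

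$$
\|u_i(g)-\nabla f_i(x)\|_{\rm rms}\le L\|v\|,\qquad\|\phi_i(g)\|_{\rm rms}\le G\|v\|+\tfrac L2\|v\|^2.\tag{6}
$$

Since $\nabla\phi_i=4t\,j(B_v)u_i$, Gaussian integration by parts gives

$$
4t\,\mathbb E_g[w(B_v)u_i]=\mathbb E_g[Z\nabla\phi_i]=\mathbb E_g[\phi_iY].
$$

By (6) and Fubini's theorem, all terms involved are integrable for almost every $i$, which justifies the identity. Combining it with (5),

$$
\alpha\nabla f_i(x)=\mathbb E_g\big[w(B_v)(\nabla f_i(x)-u_i)\big]+\frac1{4t}\mathbb E_g[\phi_iY].
$$

Take rms norms and use Minkowski's inequality and (6):

$$
\frac G{24}\le4tL\sqrt d+Cd^2t^3e^{-t}\big(G+tL\sqrt d\big).
$$

Choose $t$ to be a large universal multiple of $\log d$, so that $Cd^2t^3e^{-t}\le1/48$ for all $d\ge2$. This gives $G\le CL\sqrt d\log d$.

**Sharpness.** By scaling we may take curvature $-1$. Let $X_1,\dots,X_d$ be the spatial coordinates of the hyperboloid model, and let $r$ be the distance from its base point. For unit vectors $u$,

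$$
\mathrm{Hess}X_a=X_aI,\quad\sum_aX_a^2=\sinh^2r,\quad\sum_a\|\nabla X_a\|^2=d+\sinh^2r,\quad\sum_a\langle\nabla X_a,u\rangle^2\le\cosh^2r .
$$

Put $\ell=\frac14\log d$ and assume $\ell\ge1$. Take a smooth radial function $0\le\chi\le\ell$ that equals $\ell$ for $r\le\ell/2$, vanishes for $r\ge\ell$, and has $\|\nabla\chi\|+\|\mathrm{Hess}\chi\|\le C$. Index the losses by uniform signs $s\in\{\pm1\}^d$, and set $f_s=d^{-1/2}\chi\sum_as_aX_a$. The product rule gives

$$
\mathbb E_s\|\mathrm{Hess}f_s\,u\|^2=\frac1d\sum_a\|\mathrm{Hess}(\chi X_a)u\|^2\le\frac Cd\big(d+\ell^2e^{2\ell}\big)\le C .
$$

The gradient variance at the base point is $\ell^2$. ∎

### B.2 Proof of Theorem 3

**Part 1.** By de Rham's theorem, the holonomy group at $x_0$ fixes no nonzero vector. Since the tangent space is finite-dimensional, there are finitely many loops whose transports satisfy $\sum_j\|v-P_jv\|^2\ge c_{\mathcal M}\|v\|^2$ for all $v$, with $c_{\mathcal M}>0$. Isometries carry these loops to any point $x$. If their lengths are $\ell_j$, then (2) gives $c_{\mathcal M}\|\nabla f_i(x)\|_{\rm rms}^2\le L^2\sum_j\ell_j^2$.

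**Part 2.** Write $\mathcal M=\mathcal N\times\mathbb R$, with last coordinate $t$ vanishing at $x_0$. Put $\mu=32\epsilon^2/\Delta$ and $q=16\mu^2/L^2\le1$. For $\theta\in\{1,4\}$ and $i\sim\mathrm{Bernoulli}(q)$, let

$$
f_i=-8\epsilon t+\frac{i\,\theta\mu}{2q}\,t^2 .
$$

Assumption 1 holds, the gap is at most $\Delta$, and $\sigma_0=0$.

With at most $1/(10q)$ calls, every sample equals $0$ with probability at least $0.9$. On that event the output does not depend on $\theta$. For every $t$ we have $|\mu t-8\epsilon|+|4\mu t-8\epsilon|\ge6\epsilon$. So one of the two instances has $\mathbb E\|\nabla f(\tilde x)\|\ge2.7\epsilon$. ∎

## C Proof of Theorem 4

The main step is a Euclidean construction inside a ball of universal radius.

**Lemma 2.** There is a universal $B\ge1$ with the following property. Let $n<\infty$ and $1\le\lambda\le\sqrt n$. Let $k$ and $J\le2\lambda$ be positive integers, put $T=Jk$, and let $d\ge CTk\log(2\lambda T)$. Then there is a random smooth finite sum $F=\frac1n\sum_iF_i$ on $\mathbb R^d$ such that:

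- **(a)** $F_i(x)=\|x\|$ for $\|x\|\ge2B$, and $F(x)\le\|x\|$ everywhere.
- **(b)** $\|\nabla F_i\|_{\rm rms}\le C$ and $\big\|\|\nabla^2F_i\|_{\rm op}\big\|_{\rm rms}\le C$.
- **(c)** The gradient variance is at most $C/k$, and it is zero if $\lambda=1$.
- **(d)** $F(0)-\inf F\le CJ/\lambda$.
- **(e)** Any algorithm making at most $\lambda^2T/200$ calls outputs, with probability at least $0.9$, a point with $\|\nabla F\|\ge c/(\lambda\sqrt k)$.

Chains with random hidden directions come from [20]. Hiding the next link by rare noise, localized with a smooth indicator, comes from [10]. Winding valleys appear in [12, 13], and long tubes in a bounded ball are a device from infinite-dimensional geometry [21]. The ingredient added here is a moving window, which lets the chain release old coordinates without creating stationary points.

### C.1 A chain with a moving window

Fix smooth functions with the following properties.

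- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$.
- $\Phi\ge0$ is nondecreasing, $\Phi'\ge3$ on $[-1,2]$, and $\Phi'=0$ outside $[-2,3]$.
- $b\ge0$ is even, vanishes outside $(-\frac32,\frac32)$, and has $b'<0$ on $(0,\frac32)$.
- $0\le\beta\le1$ equals $1$ on $[-\frac32,\frac32]$ and vanishes outside $(-2,2)$.

The variable $u$ consists of $T$ orthogonal blocks of dimension $d_1=\lceil Ck\log(2\lambda T)\rceil$, together with any spare coordinates. Draw independent uniform unit vectors $v_1,\dots,v_T$, one in each block. Put $a_l=\sqrt k\langle v_l,u\rangle$. By convention, $a_l=2$ for $l\le0$ and $a_l=0$ for $l>T$.

For $l\in\mathbb Z$ let $\tau_l=2+l/k$, and define

$$
\beta_l(\tau)=\beta(\tau-\tau_l),\qquad p_l(\tau)=\frac{b(\tau-\tau_l)}{\sum_{j\in\mathbb Z}b(\tau-\tau_j)},\qquad N(\tau,u)=\sum_{l\in\mathbb Z}p_l(\tau)\Psi(a_l/2)\in[0,1].
$$

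With a large universal constant $A$, set

$$
H(\tau,u)=A\tau(1-2N)-\frac1k\sum_{l=1}^T\beta_l(\tau)\big[\Psi(a_{l-1})\Phi(a_l)+\Psi(a_l)\Phi(a_{l-1})\big].
$$

We call the two products in the bracket the forward and backward terms of link $l$. For $\tau\notin(0,J+4)$ we have $H=A|\tau|$.

At each $\tau$ only $O(k)$ indices contribute, and $p_l,p_l',p_l''$ are $O(1/k)$. The Hessian in the variables $a_l$ is tridiagonal. It follows that, for $\tau\in[-3,J+6]$, the value, gradient and Hessian operator norm of $H$ are $O(J)$.

Fix a smooth nondecreasing $Q$ with $Q=0$ on $[0,7]$ and $Q'(s)=s$ for $s\ge8$. Let $\mu=c_0/\lambda$, where the small universal constant $c_0$ is chosen in Section C.2. Put $U(u)=\frac\mu2\|u\|^2+Q(\|u\|)$.

**Lemma 3.** If $\|\nabla_u(U+\mu H)\|<\mu/\sqrt k$ and $a_T<2$, then $|\partial_\tau H|\ge1$.

*Proof.* For $1\le l\le T$ put $h_l=-k\,\partial H/\partial a_l$. Then $h_l\ge0$, because $\Psi$ and $\Phi$ are nonnegative and nondecreasing, and $p_l(\tau)>0$ forces $\tau>0$. For some $\vartheta\ge0$, which is zero when $\|u\|\le7$,

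$$
\mu^{-1}\nabla_u(U+\mu H)=(1+\vartheta)u-k^{-1/2}\sum_lh_lv_l .
$$

At most $5k$ of the $h_l$ are nonzero, and each of those has $|a_l|\le3$. So the projection of $u$ on the span of the corresponding $v_l$ has squared norm at most $45$. The orthogonal part of $u$ has norm below $1$ by hypothesis. Hence $\|u\|<7$ and $\vartheta=0$. It follows that $|a_l-h_l|<1$ for all $1\le l\le T$, and in particular $a_l>-1$.

Let $I=\{l:p_l(\tau)>0\}$. This is an interval of integers on which $\beta_l=1$. Suppose that $l\in I\cap[1,T]$ has a neighbor $l'\in I$ with $a_{l'}\ge1$. Then $h_l\ge\Phi'(a_l)$. If $a_l\le2$, this gives $h_l\ge3$, contradicting $|a_l-h_l|<1$. So $a_l>2$.

There are now two cases.

- If $a_l\le1$ throughout $I$, then $N=0$.
- Otherwise some $l\in I$ has $a_l>1$, and necessarily $l\le T$. Propagating in both directions gives $a_l\ge2$ for all $l\in I$ with $l\le T$. Since $a_T<2$, the interval $I$ lies below $T$, and $N=1$.

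In both cases $N$ takes an extreme value, so $\partial_\tau N=0$. The $\tau$-derivative of the link sum is bounded by a constant $C$ independent of $A$. Thus $|\partial_\tau H|\ge A-C\ge1$. ∎

### C.2 Placing the window position in a bounded ball

For $\tau\in[-3,J+6]$, let $\theta(\tau)$ be the unit vector proportional to $(b(\tau-j))_{j\in\mathbb Z}$. Only $O(J)$ coordinates occur. Define

$$
\gamma(\tau)=r(\tau)\theta(\tau),\qquad r(\tau)=\tanh\tau+\frac{\tau}{J+6}.
$$

Then $\gamma(0)=0$, $\|\gamma\|\le2$ and $r'\ge1/(8\lambda)$. The first three derivatives of $\gamma$ are universally bounded. We claim that

$$
\|\gamma(s)-\gamma(t)\|\ge c\min\{1,|s-t|\}.\tag{7}
$$

At each $\tau$, one positive unnormalized coordinate has positive derivative and another has negative derivative. So $\theta'\ne0$. For $s<t$, the unnormalized coordinate $\lfloor s\rfloor$ is smaller at $t$ than at $s$, while the coordinate $\lceil t\rceil$ is larger. So $\theta$ is injective. Integer shifts permute the coordinates, and $\theta(s)\perp\theta(t)$ when $|s-t|\ge3$. Compactness now gives (7) for $\theta$.

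For $s,t$ of the same sign, (7) follows from

$$
\|\gamma(s)-\gamma(t)\|^2=(r(s)-r(t))^2+r(s)r(t)\|\theta(s)-\theta(t)\|^2 .
$$

Use the first term if $\min\{|s|,|t|\}\le1$, and the second otherwise. For opposite signs the squared distance is at least $r(s)^2+r(t)^2$, because $\theta$ has nonnegative coordinates. This proves (7).

By (7) and the derivative bounds, $\gamma$ has a normal tubular neighborhood of radius $4\delta$, for a universal $\delta\le1/20$. For $z$ in it, let $\gamma(\tau)$ be the foot point and put $\nu=\|z-\gamma(\tau)\|$. Differentiating $\langle z-\gamma,\gamma'\rangle=0$ gives

$$
\nabla\tau=\frac{\gamma'}{\|\gamma'\|^2-\langle z-\gamma,\gamma''\rangle}.
$$

For small $\delta$ we thus have $\langle\nabla\tau,\gamma'\rangle\in[\frac12,2]$ and $\nabla\nu\perp\gamma'$. The first two derivatives of $\tau$ are universally bounded, as are those of $\nu$ on $\{\nu\ge\delta/2\}$.

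Choose three more smooth functions with universally bounded derivatives.

- $\chi(\nu)$ is nonincreasing, equals $1$ for $\nu\le\delta$ and vanishes for $\nu\ge2\delta$.
- $W(\nu)\le0$ is nondecreasing, is constant for $\nu\le\delta/2$, has $W'\ge4$ on $[\delta,2\delta]$ and vanishes for $\nu\ge3\delta$.
- $\zeta(\tau)$ equals $1$ on $[-1,J+4]$, vanishes outside $(-2,J+5)$ and is monotone on the two remaining intervals.

For $x=(z,u)$ define

$$
\hat F(x)=\tfrac12\|z\|^2+U(u)+\zeta(\tau)\Big\{W(\nu)+\chi(\nu)\big[\mu H(\tau,u)-\tfrac12\|z\|^2\big]\Big\},\tag{8}
$$

where the last term is zero off the tube. Since $\mu J\le2c_0$, that term has universally bounded value, gradient and Hessian. Choose $c_0$ so small that $\mu|H|\le1/8$ and $\mu|H||\chi'|\le1/2$.

**Lemma 4.** If $a_T<2$, then $\|\nabla\hat F\|\ge c/(\lambda\sqrt k)$.

*Proof.* Off the tube, $\nabla_z\hat F=z$, and $\|z\|\ge c$ because $\gamma(0)=0$. In the tube we have $\|z\|\le3$, and there are four cases.

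*(i) $\tau\in[-1,J+4]$ and $\nu\le\delta$.* Here $\hat F=W+U+\mu H$. The claim follows from Lemma 3, since $\nabla\nu\perp\nabla\tau$ and $\|\nabla\tau\|\ge c$.

*(ii) $\tau\in[-1,J+4]$ and $\delta\le\nu\le2\delta$.* The derivative along $\nabla\nu$ is

$$
(1-\chi)\langle z,\nabla\nu\rangle+W'+\chi'\big(\mu H-\tfrac12\|z\|^2\big)\ge-3+4-\tfrac12=\tfrac12 .
$$

*(iii) $\nu\ge2\delta$ and $|r(\tau)|\le\delta$.* The derivative along $\nabla\nu$ is at least $\langle z,\nabla\nu\rangle\ge\nu-|r|\ge\delta$.

*(iv) All remaining points.* Here $|r|\ge\delta$, and either $\chi=0$ or $H=A|\tau|$. Differentiate along $e=\mathrm{sign}(\tau)\gamma'(\tau)$. We have $\partial_e\nu=0$ and $\partial_e|\tau|\ge\frac12$. Since $z-\gamma\perp\gamma'$, we also have $\langle z,e\rangle=|r|r'$.

Where $\zeta$ varies, $\partial_e\zeta\le0$ and $\|z\|\ge\frac12$. The braces in (8) are then nonpositive, so differentiating $\zeta$ gives a nonnegative contribution. Therefore

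$$
\partial_e\hat F\ge(1-\zeta\chi)|r|r'+\zeta\chi\,\mu A/2\ge c/\lambda .
$$

As $\|e\|\le C$, the claim follows. ∎

Finally, (8) gives $\hat F(0)=W(0)$ and $\hat F\ge W(0)-C\mu J$. So the gap of $\hat F$ at the origin is $O(J/\lambda)$.

### C.3 Proof of Lemma 2

**Components.** Draw independent uniform subsets $S_1,\dots,S_T$ of $\{1,\dots,n\}$, each of size $\lceil n/\lambda^2\rceil$. Put

$$
\xi_{il}=\frac n{|S_l|}\mathbf 1\{i\in S_l\}-1,\qquad\Theta_l=1-\Psi\Big(\sum_{j=l}^T\Psi(2a_j)^2\Big),
$$

$$
H_i=H-\frac1k\sum_{l=1}^T\xi_{il}\,\beta_l(\tau)\Psi(a_{l-1})\Phi(a_l)\Theta_l .
$$

Define $\hat F_i$ by (8) with $H_i$ in place of $H$. Since $\mathbb E_i\xi_{il}=0$, the average of the $\hat F_i$ is $\hat F$.

The $l$-th added term and its derivatives vanish unless $a_{l-1}>\frac12>\max_{l\le j\le T}a_j$. At any point this holds for at most one $l$. The function $\Theta_l$ has universally bounded gradient and Hessian in the variables $a_j$. Indeed, it varies only where the inner sum $\Sigma$ is at most $1$, we have $\|\nabla\Sigma\|^2\le C\Sigma$, and $\nabla^2\Sigma$ is diagonal and bounded.

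Moreover $\mu\|\xi_{il}\|_{\rm rms}\le\mu\lambda=c_0$. So the value, gradient and Hessian operator norm of $\hat F_i-\hat F$ have rms sizes $O(1/k)$, $O(1/\sqrt k)$ and $O(1)$. They vanish when $\lambda=1$.

**Truncation.** The radial derivative of $\hat F$ is at least $\|x\|-C$. Fix a universal $B\ge1$ such that it is at least $1$ for $\|x\|\ge B$. Let $C_B$ be a universal upper bound for $\hat F$ on $\|x\|\le2B$. Take a smooth nonincreasing radial cutoff $\psi$ that equals $1$ for $\|x\|\le B$ and $0$ for $\|x\|\ge2B$. Set

$$
F_i=\psi\,(\hat F_i-C_B)+(1-\psi)\|x\| .
$$

On the ball $\|x\|\le2B$ we have $\hat F-C_B\le F\le\|x\|$. Properties (a)–(d) follow from this and the bounds above. The radial derivative of $F$ is at least $1$ for $\|x\|\ge B$. By Lemma 4, a point with $\|\nabla F\|<c/(\lambda\sqrt k)$ must therefore have $\|x\|<B$ and $a_T\ge2$.

**Query bound.** Keep a counter $\ell$, initially $1$. If a call uses an index $i\in S_\ell$, reveal $(v_\ell,S_\ell)$ to the algorithm and increase $\ell$ by one. Call a query point or the output *lucky* if $\|x\|\le2B$ and $a_l\ge\frac14$ for some $\ell\le l\le T$, where $\ell$ is the counter when the point is chosen.

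Queries outside the ball carry no information. Near a query in the ball that is not lucky:

- the terms of $N$ and the backward terms with index $l\ge\ell$ vanish;
- the forward terms with $l>\ell$ vanish;
- no $\Theta_l$ depends on $a_\ell,\dots,a_T$, and $\Theta_\ell=1$;
- the forward term of link $\ell$ has coefficient $1+\xi_{i\ell}$, which is zero unless $i\in S_\ell$.

So the answer is given by a formula that involves only the data revealed up to and including this call.

Consider the simulated run that always answers by that formula. It agrees with the true run until the first lucky point. In the simulated run, each point is independent of the unrevealed $v_l$. The spherical cap bound gives $\mathbb P(a_l\ge\frac14)\le\exp(-d_1/(128B^2k))$ for each such $l$ and each point in the ball. By the choice of $d_1$ and a union bound, a lucky point occurs with probability at most $0.05$.

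Since $|S_l|/n\le2/\lambda^2$, the counter leaves the value $l$ within $\lambda^2/100$ calls of reaching it with probability at most $1/50$. To pass all $T$ values in $\lambda^2T/200$ calls, at least half of them must be passed that quickly. By Markov's inequality this has probability at most $0.04$.

Outside these two events, the output is not lucky and $\ell\le T$. So it has $\|x\|>2B$ or $a_T<\frac14$. This proves (e). ∎

### C.4 Proof of Theorem 4, part 1

**Transfer to space forms.** Consider a simply connected space of constant curvature $0$ or $\pm\rho^{-2}$, with $\rho\ge2B$. Compose $F_i$ with $\mathrm{Exp}_{x_0}^{-1}$.

On the ball of radius $2B$, the differential of this chart, its inverse and its covariant derivative have universally bounded operator norms. The bounds do not depend on $d$, because by rotational symmetry each evaluation takes place in a totally geodesic subspace of dimension at most three. Outside the ball every component equals $\mathrm d(x,x_0)$. This function has unit gradient, and its Hessian is bounded in the flat and hyperbolic cases.

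On the sphere, use this definition on the hemisphere centered at $x_0$, where the Hessian is again bounded. Extend it by $F_i(-x)=\pi\rho-F_i(x)$. The two definitions agree near the equator. By (a), $F$ is positive on the second hemisphere, while $F(x_0)\le0$. A query or output there is equivalent to its antipode.

In all three cases (b)–(e) persist with new universal constants, and $2B$ is a radius.

**Scaling.** Multiply lengths by $s$ and values by $Ls^2/C$, where $C$ is the constant in (b), so that Assumption 1 holds. Choose $s=\Theta(\lambda\sqrt k\,\epsilon/L)$ so that the threshold in (e) becomes $2\epsilon$. The standard deviation of the gradient is then at most $C\lambda\epsilon$, and the gap is at most $C\lambda T\epsilon^2/L$.

For a small universal $c_1$, put $R=LD/\epsilon$, $E'=c_1^2E$ and

$$
\lambda=\max\big\{1,\ c_1\min\{\sqrt n,\sigma/\epsilon,R\}\big\},\qquad k=\Big\lceil\frac{E'}{\lambda^2}\Big\rceil,\qquad J=\Big\lceil\frac{E'}{\lambda k}\Big\rceil .
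$$

The hypothesis of the theorem reads $CR\le E\le R^2$, and we take this $C$ to be at least $c_1^{-2}$. Then $\lambda\le c_1R\le E'$, and hence

$$
J\le2\lambda,\qquad E'\le\lambda T\le3E',\qquad\lambda\sqrt k\le2c_1R .
$$

For small $c_1$ the gap is at most $\Delta$. The variance is at most $\sigma^2$; when $\lambda=1$ it is zero. Also $2Bs\le D$. So the choice $\rho=D/s$ is allowed and gives the required curvature, and $D$ is a radius. The dimension needed in Lemma 2 is $O(E^2\log E)$.

By (e), an algorithm making at most $\lambda^2T/200$ calls has $\mathbb E\|\nabla f(\tilde x)\|\ge1.8\epsilon$ on some instance. Finally, $\lambda^2T\ge\lambda E'\ge c\Lambda E$.

In the online setting, use the uniform distribution on $\lceil\lambda^2\rceil$ components. A finite-sum algorithm can simulate any online algorithm on this instance, so the same bound holds. ∎

### C.5 Proof of Theorem 4, part 2

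Let $s=\lfloor\min\{n,d,\sigma^2/(32\epsilon^2)\}\rfloor$. By part 1 we may assume $s\ge4$. Split the indices into $s$ groups with probabilities $w_j\ge1/(2s)$, and draw independent uniform signs $\varsigma_1,\dots,\varsigma_s$. On the sphere $\|x\|=D$ in $\mathbb R^{d+1}$, set

$$
f_i(x)=\frac{4\epsilon\,\varsigma_jx_j}{w_j\sqrt s}\qquad\text{for }i\text{ in group }j .
$$

Then $f(x)=4\epsilon\langle y,x\rangle$, where $y=\varsigma/\sqrt s$ is a unit vector. Since $\mathrm{Hess}f_i=-D^{-2}f_i\,I$, the mean-square Hessian norm is at most $32\epsilon^2/D^2\le L^2$. The variance is at most $32\epsilon^2s\le\sigma^2$, and the gap is at most $8\epsilon D\le\Delta$.

After $q$ calls at most $q$ signs have been exposed, and the others are still independent and uniform. Hence $\mathbb E\langle y,\tilde x/D\rangle^2\le(q+1)/s$, and

$$
\mathbb E\|\nabla f(\tilde x)\|=4\epsilon\,\mathbb E\sqrt{1-\langle y,\tilde x/D\rangle^2}\ \ge\ 4\epsilon\Big(1-\frac{q+1}s\Big).
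$$

This exceeds $\epsilon$ unless $q\ge3s/4-1\ge s/2$. ∎
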